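# Exact mixture laws and Bartlett correction for empirical likelihood with ordered means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a random sample from a $k$-variate density whose mean is known to satisfy $\mu_1\le\dots\le\mu_k$. At a boundary point, the constrained empirical likelihood ratio converges to a chi-bar-square mixture. We ask how much of this mixture is present before the limit is taken. For exchangeable coordinates it is exact: the order-restricted ratio has the same finite-sample law as the ratio for the linear model that ties the means along the cycles of an independent uniform permutation. A corresponding identity holds for elliptical distributions with arbitrary scatter. Neither requires moments. Without symmetry, but with all moments finite, the law expands to every order in signed chi-square mixtures, and at each order beyond the limit the even and the odd weights sum to zero separately. It follows that the fixed-vector ratio is Bartlett correctable, with one factor for each face dimension, if and only if an explicit $n^{-1/2}$ term vanishes. For two means, this says that the paired difference has zero skewness. Under exchangeable or elliptical sampling with all moments finite, closed-form plug-in factors give error $O(n^{-2})$. A single factor does not suffice even for Gaussian data.

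## 1 Introduction

Likelihood-ratio statistics for ordered parameters have chi-bar-square limits. The constrained estimator falls on a random face of the order cone, and in the limit the statistic is chi-square with degrees of freedom equal to the dimension of that face (Silvapulle and Sen, 2005). El Barmi (1996) established such limits for empirical likelihood (EL).

Much more is known under equality constraints. The chi-square approximation to the EL ratio then has error $O(n^{-1})$, and a Bartlett factor reduces it to $O(n^{-2})$ (DiCiccio, Hall and Romano, 1991; Chen and Cui, 2007). One-sided scalar EL inference has an error of order $n^{-1/2}$ (DiCiccio and Romano, 1989). For parametric models with a boundary parameter, Monti and Taniguchi (2018) obtain third-order expansions and a Bartlett adjustment; see also Elkantassi et al. (2023). We know of no exact mixture law or Bartlett criterion for EL under several inequality constraints.

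Let
$$
\Theta=\{\mu\in\mathbb R^k:\mu_1\le\dots\le\mu_k\},\qquad H=\{\mu:\mu_1=\dots=\mu_k\}.
$$
Write $\ell_n(\mu)$ for the ordinary empirical log-likelihood ratio and $\ell_n(A)$ for its infimum over $A$. For $k=2$, Garg (2026) compares the fixed-vector and composite statistics
$$
W_n=\ell_n(\mu_0)-\ell_n(\Theta),\qquad T_n=\ell_n(H)-\ell_n(\Theta),\qquad \mu_0\in H.
$$
In those simulations, the size of the nominal 5% test based on $W_n$ reaches 0.108, while the boundary rate stays between 0.493 and 0.515. The weights are thus accurate when the components are not. For two exchangeable coordinates, symmetry explains the rate $1/2$. For $k\ge3$ it does not directly determine the weights, because the estimator minimizes a random criterion that is neither quadratic nor a sum over coordinates. This raises the question studied here. Is the mixture itself a finite-sample fact, and can its components be Bartlett corrected?

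The paper makes three contributions. First, it proves that under exchangeable or elliptical sampling the face selected by the data can be replaced by an *independent* random subspace, without changing the joint law of $(W_n,T_n)$ (Theorem 2.3). Second, it shows that without symmetry the law has a signed chi-bar-square expansion whose weights obey the Gauss–Bonnet relation at every order (Theorem 2.6). Third, it derives a necessary and sufficient condition for Bartlett correctability, with explicit estimated factors in the two exact cases (Theorems 2.8 and 2.9).

The closest exact results concern least squares. Distribution-free level probabilities go back to Sparre Andersen (1954) and Miles (1959); see also Soloff, Guntuboyina and Pitman (2019). Lofano and Paolini (2021) and Kabluchko (2020) count Euclidean projections onto the chambers of any hyperplane arrangement, refining the count of Zaslavsky (1975). Lemma 2.1 below replaces squared distance by an arbitrary strictly convex function. Our elliptical argument adapts the invariance reasoning of normal theory (Perlman, 1969).

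Section 2 gives the results, Section 3 works out examples, and Section 4 discusses their scope. Two longer proofs are in Appendix A.

## 2 The constrained ratio beyond its limit law

Let $\mathbf X=(X_1,\dots,X_n)$, $n>k\ge2$, be an i.i.d. sample from a distribution $F$ on $\mathbb R^k$ with a Lebesgue density. By translation, take $\mu_0=0$. Define
$$
\ell_n(\mu)=\inf\Big\{-2\sum_i\log(np_i):\ p_i>0,\ \sum_ip_i=1,\ \sum_ip_iX_i=\mu\Big\}.
$$
Almost surely, $\ell_n$ is finite exactly on the interior of the sample convex hull. It is smooth and strictly convex there, and its sublevel sets are compact (Owen, 2001). Call a set $A$ *feasible* if $\ell_n(A)<\infty$, and put
$$
Q_n(A)=\ell_n(0)-\ell_n(A),
$$
with the convention $\infty-\infty=\infty$. Thus $W_n=Q_n(\Theta)$.

For a feasible linear subspace $L$, let $h_L$ minimize $\ell_n$ over $L$, and let $\lambda_L$ be the EL multiplier at $h_L$. Since $\nabla\ell_n(h_L)=-2n\lambda_L$, we have $\lambda_L\in L^\perp$. The optimal weights are therefore $\{n(1+\lambda_L^\top X_i)\}^{-1}$. With $D_n(\lambda)=\sum_i\log(1+\lambda^\top X_i)$, this gives
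$$
h_L=n^{-1}\nabla D_n(\lambda_L),\qquad \ell_n(L)=2D_n(\lambda_L)=2\max_{L^\perp}D_n. \tag{1}
$$
In particular, $\ell_n(L)$ is the ordinary EL ratio at zero of the data projected onto $L^\perp$. For $k=2$, this is the profile identity of Garg (2026).

Let $G_j$ and $g_j$ be the $\chi^2_j$ distribution function and density, with $G_0=1$ on $[0,\infty)$. The $G_j$ are linearly independent, as their Laplace transforms show. For $j\ge1$,
$$
xg_j(x)=jg_{j+2}(x)=\tfrac j2\{G_j(x)-G_{j+2}(x)\}. \tag{2}
$$

### 2.1 Exact reduction from orderings to cycles

For a partition $\pi$ of $\{1,\dots,k\}$, let $L_\pi$ be the space of vectors that are constant on its blocks. The number of permutations whose cycles are these blocks is
$$
a(\pi)=\prod_{b\in\pi}(|b|-1)!.
$$
The $k!$ images of $\Theta$ under coordinate permutations are called *chambers*. The following deterministic result matches minimizers over chambers with minimizers over the spaces $L_\pi$.

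**Lemma 2.1 (Chambers and cycles).** *Let $f:\mathbb R^k\to(-\infty,\infty]$ be convex, strictly convex on its domain, and have compact sublevel sets. Whenever $f$ is finite somewhere on $L_\pi$, let $x_\pi$ be its minimizer there, and suppose that $x_\pi$ takes distinct values on distinct blocks. Then the minimizer over every chamber meeting the domain of $f$ is some $x_\pi$, and each $x_\pi$ is the minimizer over exactly $a(\pi)$ chambers.*

*Proof.* Write $\pi\le\tau$ if $\pi$ refines $\tau$. A *$\tau$-cone* is a closed cone obtained by prescribing a linear order of the coordinates within each block of $\tau$. There are $\prod_{b\in\tau}|b|!$ of them, and each contains $L_\tau$. Chambers correspond to the one-block partition.

Let $x$ minimize $f$ over a $\tau$-cone $C$ that meets the domain. Obtain $\pi\le\tau$ by splitting each block according to the values of $x$. Near $x$, the cone $C$ coincides with a unique $\pi$-cone $C'$. By convexity, $x$ minimizes $f$ over $C'$, hence over $L_\pi$. Thus $x=x_\pi$.

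Conversely, let $\pi\le\tau$, and let $C'$ be a $\pi$-cone with minimizer $x_\pi$. Exactly one $\tau$-cone coincides with $C'$ near $x_\pi$: order each block of $\tau$ by the values of $x_\pi$, and break ties as in $C'$. Its minimizer is again $x_\pi$. Hence the number $N(\pi)$ of $\tau$-cones with minimizer $x_\pi$ is the same for all $\tau\ge\pi$.

If $L_\tau$ meets the domain, so do all $\tau$-cones and all $L_\pi$ with $\pi\le\tau$. Therefore
$$
\sum_{\pi\le\tau}N(\pi)=\prod_{b\in\tau}|b|!=\sum_{\pi\le\tau}a(\pi).
$$
The second equality classifies by their cycles the permutations that preserve each block of $\tau$. Induction on $\tau$ gives $N=a$. ∎

The next lemma verifies the no-tie hypothesis for EL.

**Lemma 2.2 (General position).** *For fixed subspaces $L'\subsetneq L$, the event that $L$ is feasible and $h_L\in L'$ has probability zero.*

*Proof.* Choose $v\in L\setminus L'$. Adding $tv$ to every observation preserves the feasibility of $L$ and adds $tv$ to $h_L$. Each line in the sample space with direction $(v,\dots,v)$ therefore meets the event at most once. Fubini's theorem completes the proof. ∎

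### 2.2 Exchangeable and elliptical sampling

When $\Theta$ is feasible, let $\widehat L=L_\pi$, where $\pi$ records the ties of the minimizer of $\ell_n$ over $\Theta$. Then $\ell_n(\Theta)=\ell_n(\widehat L)$, and $J=\dim\widehat L$ is the number of distinct fitted means.

Each of the following assumptions comes with a random subspace $L^*$, drawn independently of the data.

- **(E)** $F$ is invariant under coordinate permutations. Here $L^*=L_\pi$, where $\pi$ is the cycle partition of a uniform random permutation.
- **(S)** $X_i=\Sigma^{1/2}Y_i$, with $Y_i$ spherically symmetric and $\Sigma$ positive definite. Here $L^*$ records the ties of the $\Sigma^{-1}$-metric projection of an $N(0,\Sigma)$ vector onto $\Theta$.

In both cases, $w_j=\mathbb P(\dim L^*=j)$ are the classical chi-bar-square weights. Under (E), $k!\,w_j$ is the number of permutations with $j$ cycles.

Call a measurable function $\Psi(\mathbf X,L)\ge0$ *invariant* if $\Psi(g\mathbf X,gL)=\Psi(\mathbf X,L)$ for every invertible linear map $g$ that fixes $H$ pointwise. Any function of $\dim L$, $\ell_n(0)$, $\ell_n(H)$ and $\ell_n(L)$ has this property.

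**Theorem 2.3 (Exact mixture law).** *Under (E) or (S), for every $n>k$ and every invariant $\Psi$,*
$$
\mathbb E\{\Psi(\mathbf X,\widehat L);\ \Theta\text{ feasible}\}=\mathbb E\{\Psi(\mathbf X,L^*);\ L^*\text{ feasible}\}. \tag{3}
$$
*Consequently, with infinite values allowed,*
$$
\big(\ell_n(0),\ell_n(H),\ell_n(\Theta)\big)\overset{d}{=}\big(\ell_n(0),\ell_n(H),\ell_n(L^*)\big), \tag{4}
$$
*and $\mathbb P(J=j,\ H\text{ feasible})=w_j\,\mathbb P(H\text{ feasible})$.*

*Proof.* We treat the two assumptions separately.

*Case 1: (E).* For a feasible chamber $C$, let $L(C)$ record the ties of the minimizer of $\ell_n$ over $C$. For a permutation matrix $g$, invariance gives
$$
\Psi\{g\mathbf X,\widehat L(g\mathbf X)\}=\Psi\{\mathbf X,L(g^{-1}\Theta)\}.
$$
Since $g\mathbf X$ has the law of $\mathbf X$, averaging over $g$ shows that the left side of (3) is
$$
\mathbb E\,\frac1{k!}\sum_{C\text{ feasible}}\Psi\{\mathbf X,L(C)\}
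=\mathbb E\sum_{\pi:\,L_\pi\text{ feasible}}\frac{a(\pi)}{k!}\Psi(\mathbf X,L_\pi).
$$
The equality follows from Lemmas 2.1 and 2.2. The last expression is the right side of (3).

*Case 2: (S).* Apply $\Sigma^{-1/2}$ to the data, to $\Theta$ and to $H$, so that the data are spherical. Fix a face of the cone, with span $L\supset H$. The minimizer lies in its relative interior exactly when $L$ is feasible, $h_L$ lies in that relative interior, and $\lambda_L$ lies in the normal cone of the face.

Apply to the data independent uniform orthogonal transformations of $L\cap H^\perp$ and of $L^\perp$. This preserves the law of the data, the feasibility of $L$ and the value of $\Psi(\mathbf X,L)$. It gives independent uniform directions to $\lambda_L$ and to the component of $h_L$ in $L\cap H^\perp$. Each of these vectors is almost surely nonzero unless its space is trivial, by Lemma 2.2 and because $\lambda_L=0$ means $\bar X\in L$.

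The face therefore contributes $\mathbb E\{\Psi(\mathbf X,L);L\text{ feasible}\}$ times the product of its solid angle and that of its normal cone. This product is $\mathbb P(L^*=L)$. Summing over faces gives (3).

Identity (3) shows that the laws in (4) agree where the third coordinate is finite. Elsewhere, both vectors equal $(\infty,\infty,\infty)$. For the last claim, take $\Psi=\mathbf 1\{\dim L=j,\ \ell_n(H)<\infty\}$ and note that $L^*\supset H$. ∎

### 2.3 Fixed boundary point without symmetry

For the rest of Section 2, we use the following assumptions.

- **(B1)** $F$ has a density, mean zero and covariance matrix $\Sigma$.
- **(B2)** All moments of $F$ are finite.

An event is *negligible* if its probability is $O(n^{-q})$ for every $q$. It is convenient to work in dimension $p=m+d$, with
$$
K=[0,\infty)^m\times\mathbb R^d,\qquad m\ge1,\quad d\ge0.
$$
In terms of the successive differences and one original coordinate, $W_n$ is $Q_n(K)$ with $m=k-1$ and $d=1$. By (1), $T_n$ is $Q_n(K)$ for the differences alone, with $d=0$.

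A fixed candidate with only $m$ active constraints corresponds to $d=k-m$. Its other constraints matter only on a negligible event, by Step 1 of Appendix A.1. Thus fixed-vector inference has $d\ge1$, and the composite test has $d=0$.

For $S\subset\{1,\dots,m\}$, with complement $S^c$ in that set, define
$$
L_S=\{h:h_i=0,\ i\in S^c\},\quad A_S=\{h\in L_S:h_i>0,\ i\in S\},\quad B_S=\{\lambda\in L_S^\perp:\lambda_i<0,\ i\in S^c\}.
$$
Write $h_S,\lambda_S$ for $h_{L_S},\lambda_{L_S}$. By Lemma 2.2, almost surely $h_{S,i}\ne0$ for $i\in S$. Also $\lambda_{S,i}\neq0$ for $i\in S^c$, since otherwise $h_{S\cup\{i\}}\in L_S$. By the Kuhn–Tucker conditions, the minimizer over $K$ lies in $A_S$ if and only if $h_S\in A_S$ and $\lambda_S\in B_S$. On this event, put $J_K=d+|S|$.

Two lemmas are needed. The first limits the degrees of freedom that one face can contribute at each order. Its proof is in Appendix A.

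**Lemma 2.4 (Expansion on one face).** *Assume (B1)–(B2). Let $L$ be a coordinate subspace of dimension $j$. Let $A\subset L$ and $B\subset L^\perp$ be defined by prescribing strict signs for some, possibly none, of their coordinates. Let $\hat b$ be a fixed function of finitely many sample moments, smooth near their population values. Then $\{\ell_n(0)=\infty\}$ is negligible, and for every $R$, uniformly in $x\ge0$,*
$$
\mathbb P\{h_L\in A,\ \lambda_L\in B,\ Q_n(L)\le x(1+\hat b/n)\}
=\sum_{r=0}^Rn^{-r/2}\sum_{i=0}^rc_{r,i}(A,B)G_{j+i}(x)+O(n^{-(R+1)/2}). \tag{5}
$$
*The coefficients, which may depend on $F$ and on the function $\hat b$, satisfy $c_{0,0}(A,B)>0$ and*
$$
c_{r,i}(-A,B)=(-1)^ic_{r,i}(A,B),\qquad c_{r,i}(A,-B)=(-1)^{r-i}c_{r,i}(A,B). \tag{6}
$$

The second lemma links different faces. For a quadratic criterion it is a case of an identity of McMullen (1975), which yields the Gauss–Bonnet relation $\sum_j(-1)^jw_j=0$ for the limiting weights.

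**Lemma 2.5 (Signed face count).** *Almost surely on $\{\ell_n(0)<\infty\}$,*
$$
\sum_S(-1)^{|S|}\mathbf 1\{h_S\in-A_S,\ \lambda_S\in B_S\}=0.
$$

*Proof.* Expand $\mathbf 1\{h_S\in-A_S\}=\prod_{i\in S}(1-\mathbf 1\{h_{S,i}>0\})$. The sum becomes
$$
\sum_{U\subset\{1,\dots,m\}}(-1)^{|U|}\sum_{S\supset U}\mathbf 1\{h_{S,i}>0\text{ for }i\in S\setminus U,\ \lambda_S\in B_S\}.
$$
The indicator says that the minimizer of $\ell_n$ over $\{\mu:\mu_i\ge0,\ i\in U^c\}$ has active set $S^c$. This minimizer is unique, so each inner sum equals one. The total is $(1-1)^m=0$. ∎

Together, the lemmas extend the Gauss–Bonnet relation to every order.

**Theorem 2.6 (Signed chi-bar-square expansion).** *Under (B1)–(B2), for every $R$, uniformly in $x\ge0$,*
$$
\mathbb P\{Q_n(K)\le x\}=\sum_{r=0}^Rn^{-r/2}\sum_{j=d}^{p+r}w_{r,j}G_j(x)+O(n^{-(R+1)/2}).
$$
*Here $w_{0,j}=\lim_n\mathbb P(J_K=j)>0$ for $d\le j\le p$, and for every $r\ge1$,*
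$$
\sum_{j\text{ even}}w_{r,j}=\sum_{j\text{ odd}}w_{r,j}=0. \tag{7}
$$

*Proof.* Sum (5) over $(A_S,B_S)$ with $\hat b=0$. This gives the expansion, with
$$
w_{r,j}=\sum_{S,i:\ d+|S|+i=j}c_{r,i}(A_S,B_S),
$$
and the statement about $w_{0,j}$. Letting $x\to\infty$ shows that $\sum_jw_{r,j}=0$ for $r\ge1$.

Next take expectations in Lemma 2.5, and apply (5) to $(-A_S,B_S)$ with $x\to\infty$. The coefficient of each power of $n$ must vanish. By (6),
$$
0=\sum_{S,i}(-1)^{|S|+i}c_{r,i}(A_S,B_S)=(-1)^d\sum_j(-1)^jw_{r,j}.
$$
The two relations give (7). ∎

The weights of order $n^{-1/2}$ are linear in the third moments. Put $Y=\Sigma^{-1/2}X_1$, $\tau=\mathbb E(\|Y\|^2Y)$, and $\kappa(u,v,z)=\mathbb E\{(u^\top Y)(v^\top Y)(z^\top Y)\}$. Define
$$
q(u,v)=\tfrac16\kappa(u,u,u)+\tfrac12\kappa(u,v,v)-\tfrac12\tau^\top u.
$$

**Proposition 2.7 (The root-$n$ weights).** *Let $\xi\sim N(0,I_p)$, let $u$ be its Euclidean projection onto $\Sigma^{-1/2}K$, and put $v=\xi-u$. Let $J_\infty$ be the dimension of the face whose relative interior contains $u$. Under (B1)–(B2),*
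$$
w_{1,j}=\mathbb E\{q(u,v);J_\infty=j-1\}+\mathbb E\{q(v,u);J_\infty=j\}. \tag{8}
$$

The proof is in Appendix A.

### 2.4 Bartlett correction for the fixed-vector and composite statistics

Call $Q_n(K)$ *Bartlett correctable* if there are constants $b_d,\dots,b_p$ such that
$$
\mathbb P\{Q_n(K)\le x(1+b_{J_K}/n)\}=\sum_jw_{0,j}G_j(x)+o(n^{-1})\qquad\text{for all }x\ge0. \tag{9}
$$
There are $m+1$ factors, whereas the $n^{-1}$ term has $m+3$ weights. The two relations (7) close this gap exactly. Weights outside the ranges in Theorem 2.6 are read as zero.

**Theorem 2.8 (Bartlett criterion).** *Assume (B1)–(B2).*

*(a) Let $d\ge1$. Then $Q_n(K)$ is Bartlett correctable if and only if all the weights (8) vanish. In that case, the error in (9) is $O(n^{-3/2})$ uniformly in $x$, and the factors are uniquely given by*
$$
b_j=-\frac{2}{j\,w_{0,j}}\,(w_{2,j}+w_{2,j-2}+w_{2,j-4}+\cdots).
$$
*If $F$ is centrally symmetric, the condition holds and the error is $O(n^{-2})$.*

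*(b) Let $d=0$. Then $Q_n(K)$ is Bartlett correctable if and only if all the weights (8) vanish and $w_{2,0}=0$.*

*(c) Let $d\ge1$. Whatever the third moments, there are constants $a_j$ such that the distribution function of $Q_n(K)/(1+a_{J_K}/\sqrt n)$ is within $O(n^{-1})$ of its limit.*

*Proof.* Put $\theta_j=jw_{0,j}b_j/2$ for $d\le j\le p$, and $\theta_j=0$ otherwise. Apply (5) on each face with $\hat b=0$ and argument $x(1+b_j/n)$. By (2), the left side of (9) equals
$$
\sum_j\big\{w_{0,j}+n^{-1/2}w_{1,j}+n^{-1}(w_{2,j}+\theta_j-\theta_{j-2})\big\}G_j(x)+O(n^{-3/2}).
$$
The remainder is uniform because $xg_j(x)$ and $x^2g_j'(x)$ are bounded. By linear independence, (9) is equivalent to $w_{1,j}=0$ for all $j$, together with
$$
w_{2,j}+\theta_j-\theta_{j-2}=0,\qquad d\le j\le p+2.
$$
The equations with $j\le p$ force $\theta_j=-(w_{2,j}+w_{2,j-2}+\cdots)$. The equations with $j=p+1$ and $j=p+2$ then reduce to (7), so they hold automatically.

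For $j\ge1$, each value of $\theta_j$ corresponds to a unique $b_j$. For $j=0$, necessarily $\theta_0=0$, which requires $w_{2,0}=0$. This proves both equivalences and the formula.

Reflecting the data changes the signs of $h_L$ and $\lambda_L$ and preserves $Q_n(L)$. Under central symmetry, the coefficients in (5) with constant $\hat b=b_j$ therefore satisfy
$$
c_{r,i}(A,B)=c_{r,i}(-A,-B)=(-1)^rc_{r,i}(A,B).
$$
The terms with $r=1$ and $r=3$ vanish, which completes (a).

For (c), the same Taylor expansion gives the $n^{-1/2}$ weights $w_{1,j}+\theta_j-\theta_{j-2}$, now with $\theta_j=jw_{0,j}a_j/2$. Relation (7) with $r=1$ allows all of them to be set to zero. ∎

### 2.5 Estimated Bartlett factors

Under (E) or (S), the exact mixture law yields factors in closed form. For a centered vector $V$ with covariance matrix $\Sigma_V$ and independent copy $V'$, put
$$
\beta(V)=\tfrac12\mathbb E(V^\top\Sigma_V^{-1}V)^2-\tfrac13\mathbb E(V^\top\Sigma_V^{-1}V')^3.
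$$
Under (B1)–(B2), the ordinary EL ratio at the true mean of a $j$-dimensional $V$ has distribution function
$$
G_j(x)-\frac{\beta(V)}{2n}\{G_j(x)-G_{j+2}(x)\}+O(n^{-2}) \tag{10}
$$
(DiCiccio, Hall and Romano, 1991; for this form of the constant, see Liu and Chen, 2010, Section 3.3).

Let $\beta_L$ be the value of $\beta$ for the projection of $X_1$ onto $L^\perp$, with $\beta_{\mathbb R^k}=0$. Let $\hat\beta_L$ be the same quantity for the centered empirical distribution. Define
$$
W_n^*=\frac{W_n}{1+(\hat\beta_{\{0\}}-\hat\beta_{\widehat L})/(nJ)},\qquad
T_n^*=\frac{T_n}{1+(\hat\beta_H-\hat\beta_{\widehat L})/\{n(J-1)\}},
$$
with $T_n^*=0$ when $J=1$.

**Theorem 2.9 (Plug-in correction).** *Assume (B1)–(B2) and either (E) or (S). For $1\le j\le k$, uniformly in $x\ge0$,*
$$
\mathbb P(J=j,\ W_n^*\le x)=w_jG_j(x)+O(n^{-2}),\qquad
\mathbb P(J=j,\ T_n^*\le x)=w_jG_{j-1}(x)+O(n^{-2}).
$$

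*Proof.* The estimates are invariant, so by (3) it suffices to treat a fixed subspace $L$ of dimension $j$. After a linear change of variables, apply Lemma 2.4 with $A=L$ and $B=L^\perp$. By (6), only even $r$ and even $i$ occur. Since the total mass is one, there is a constant $\theta$ with
$$
\mathbb P\{Q_n(L)\le x\}=G_j(x)-\frac{\theta}{2n}\{G_j(x)-G_{j+2}(x)\}+O(n^{-2})
$$
uniformly in $x$.

Integrating the tail up to $y=(\log n)^2$ gives $\mathbb E\min\{Q_n(L),y\}=j+\theta/n+o(n^{-1})$. The same calculation applies to the ordinary ratios $\ell_n(0)$ and $\ell_n(L)$, whose constants are given by (10). Now $\ell_n(0)=Q_n(L)+\ell_n(L)$, and $\mathbb P\{\ell_n(0)>y\}=O(n^{-2})$. The truncated means are therefore additive up to $o(n^{-1})$. Hence $\theta=\beta_{\{0\}}-\beta_L$.

Take $\hat b=(\hat\beta_{\{0\}}-\hat\beta_L)/j$. Outside a negligible event, $\hat b=\theta/j+O(n^{-2/5})$. By (2), it follows that $\mathbb P\{Q_n(L)\le x(1+\hat b/n)\}=G_j(x)+o(n^{-1})$. By Lemma 2.4, this probability has an expansion containing only even $r$, so its error is $O(n^{-2})$.

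For $T_n^*$, apply the same argument to the successive differences. ∎

Under (E), the weights are known, and the usual chi-bar-square critical values can be used. Under (S), comparing $W_n^*$ with $\chi^2_{J,1-\alpha}$ gives size $\alpha+O(n^{-2})$ without estimating the weights.

## 3 Illustrative examples

### 3.1 Two ordered means

Let $k=2$, let $Z$ be the second coordinate minus the first, and let $\gamma=\mathbb EZ^3/(\mathbb EZ^2)^{3/2}$. The first two corrections to the fixed-boundary limit of Garg (2026) can be written out in full.

**Proposition 3.1 (Bivariate expansion).** *Under (B1)–(B2), uniformly in $x>0$,*
$$
\mathbb P(W_n\le x)=\frac{G_1(x)+G_2(x)}2+\frac{\gamma\,g_3(x)}{3\sqrt{2\pi n}}
-\frac{x}{2n}\{b_1g_1(x)+b_2g_2(x)\}+O(n^{-3/2}),
$$
*where $b_1=\beta(X_1)-\beta(Z)$ and $b_2=\beta(X_1)/2$. Thus $W_n$ is Bartlett correctable if and only if $\gamma=0$, and the factors are then $b_1$ and $b_2$.*

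*Proof.* The boundary face has $A=-A$, and the full-dimensional face has $B=-B$. By (6) and (7), the $n^{-1/2}$ coefficient is $c(G_1-G_3)=2cg_3$, where $c$ is the $n^{-1/2}$ coefficient of $\mathbb P(\bar Z<0)$. The scalar Edgeworth expansion gives $c=\gamma/(6\sqrt{2\pi})$.

By (6), the $n^{-1}$ term of each face is unchanged when its single sign restriction is reversed. It is therefore half the $n^{-1}$ term for $Q_n(H)$ or $Q_n(\mathbb R^2)$, respectively. These terms were found in the proof of Theorem 2.9, in a step that used no symmetry. ∎

For example, a centered standard exponential first coordinate and an independent standard normal second coordinate give $\gamma=-2^{-1/2}$. No Bartlett correction exists in this case. The three simulation designs of Garg (2026), including the skewed log-normal one, have exchangeable errors. They have $\gamma=0$ and satisfy Theorem 2.3 exactly at the boundary.

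When $\gamma\ne0$, the fixed-vector and composite statistics differ in a further way. Theorem 2.8(c) removes the $n^{-1/2}$ error of $W_n$ by rescaling. No rescaling does this for $T_n$, because it cannot change
$$
\mathbb P(T_n=0)=\tfrac12+\frac{\gamma}{6\sqrt{2\pi n}}+o(n^{-1/2}).
$$

### 3.2 Three exchangeable coordinates

Under (E) with $k=3$, Theorem 2.3 gives, for every $n>3$,
$$
\mathbb P(W_n\le x)=\tfrac13\mathbb P\{Q_n(H)\le x\}+\tfrac12\mathbb P\{Q_n(\{\mu_1=\mu_2\})\le x\}+\tfrac16\mathbb P\{\ell_n(0)\le x\}.
$$
No inequality constraint appears on the right. All the error of the chi-bar-square approximation comes from the chi-square approximations to these three equality-constrained ratios.

### 3.3 Gaussian sampling

A nondegenerate Gaussian vector of dimension $q$ has $\beta=q(q+2)/2$. For $k$ ordered Gaussian means with any covariance matrix, the factors for $W_n$ are therefore
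$$
b_j=\frac{k(k+2)-(k-j)(k-j+2)}{2j}=k+1-\frac j2.
$$
They are distinct, and they are unique by Theorem 2.8. Hence no common factor satisfies (9) for any $k\ge2$.

### 3.4 Convex-hull infeasibility

Garg (2026) records separately the samples for which the constrained denominator vanishes. Identity (4) gives the probability of this event when $F$ is centrally symmetric.

By Wendel (1962), the hull of $n$ independent points from a centrally symmetric density on $\mathbb R^q$ misses the origin with probability $2^{1-n}\sum_{i=0}^{q-1}\binom{n-1}{i}$. Apply this to the projection onto $(L^*)^\perp$. Under (S), or under (E) with central symmetry,
$$
\mathbb P\{\ell_n(\Theta)=\infty\}=2^{1-n}\sum_{j=1}^{k-1}w_j\sum_{i=0}^{k-j-1}\binom{n-1}{i}.
$$
In the exchangeable case, this equals $2^{-n}$ for $k=2$ and $2^{-n}(2n+3)/3$ for $k=3$.

## 4 Discussion

The chi-bar-square limit combines two statements: the constrained ratio is a mixture of equality-constrained ratios, and each of these is chi-square. Under exchangeable or elliptical sampling, the first statement is exact, so higher-order results for equality constraints transfer to the ordered problem. Without symmetry, the signed count in Lemma 2.5 still holds sample by sample. It leaves the $n^{-1/2}$ term as the only obstacle to Bartlett correction of the fixed-vector ratio.

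The results concern fixed boundary points, not local sequences. The expansions assume all moments, so they do not cover Student $t_5$ sampling, although the exact law does. For general $F$ and $k\ge3$, the weights and factors in Theorem 2.8 are population quantities. Accuracy after estimating the factors is proved here only under (E) or (S).

## References

Barndorff-Nielsen, O. E. and Cox, D. R. (1979). Edgeworth and saddle-point approximations with statistical applications. *J. R. Stat. Soc. B* 41, 279–312.

Barndorff-Nielsen, O. E. and Hall, P. (1988). On the level-error after Bartlett adjustment of the likelihood ratio statistic. *Biometrika* 75, 374–378.

Bhattacharya, R. N. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions*. Wiley.

Bickel, P. J. and Ghosh, J. K. (1990). A decomposition for the likelihood ratio statistic and the Bartlett correction: a Bayesian argument. *Ann. Statist.* 18, 1070–1090.

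Chen, S. X. and Cui, H. (2007). On the second-order properties of empirical likelihood with moment restrictions. *J. Econometrics* 141, 492–516.

DiCiccio, T., Hall, P. and Romano, J. (1991). Empirical likelihood is Bartlett-correctable. *Ann. Statist.* 19, 1053–1061.

DiCiccio, T. and Romano, J. (1989). On adjustments based on the signed root of the empirical likelihood ratio statistic. *Biometrika* 76, 447–456.

El Barmi, H. (1996). Empirical likelihood ratio test for or against a set of inequality constraints. *J. Statist. Plann. Inference* 55, 191–204.

Elkantassi, S., Bellio, R., Brazzale, A. R. and Davison, A. C. (2023). Improved inference for a boundary parameter. *Canad. J. Statist.* 51, 780–799.

Garg, N. (2026). Empirical likelihood confidence regions for ordered bivariate means. arXiv:2608.12174.

Jensen, J. L. (1995). *Saddlepoint Approximations*. Oxford University Press.

Kabluchko, Z. (2020). An identity for the coefficients of characteristic polynomials of hyperplane arrangements. arXiv:2008.06719.

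Liu, Y. and Chen, J. (2010). Adjusted empirical likelihood with high-order precision. *Ann. Statist.* 38, 1341–1362.

Lofano, D. and Paolini, G. (2021). Euclidean matchings and minimality of hyperplane arrangements. *Discrete Math.* 344, 112232.

McMullen, P. (1975). Non-linear angle-sum relations for polyhedral cones and polytopes. *Math. Proc. Cambridge Philos. Soc.* 78, 247–261.

Miles, R. E. (1959). The complete amalgamation into blocks, by weighted means, of a finite set of real numbers. *Biometrika* 46, 317–327.

Monti, A. C. and Taniguchi, M. (2018). Adjustments for a class of tests under nonstandard conditions. *Statist. Sinica* 28, 1437–1458.

Mykland, P. A. (1995). Dual likelihood. *Ann. Statist.* 23, 396–421.

Owen, A. B. (2001). *Empirical Likelihood*. Chapman & Hall/CRC.

Perlman, M. D. (1969). One-sided testing problems in multivariate analysis. *Ann. Math. Statist.* 40, 549–567.

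Silvapulle, M. J. and Sen, P. K. (2005). *Constrained Statistical Inference*. Wiley.

Soloff, J. A., Guntuboyina, A. and Pitman, J. (2019). Distribution-free properties of isotonic regression. *Electron. J. Stat.* 13, 3243–3253.

Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. *Math. Scand.* 2, 195–223.

Stein, E. M. (1993). *Harmonic Analysis*. Princeton University Press.

Wendel, J. G. (1962). A problem in geometric probability. *Math. Scand.* 11, 109–111.

Zaslavsky, T. (1975). Facing up to arrangements. *Mem. Amer. Math. Soc.* 154.

## Appendix A

### A.1 Proof of Lemma 2.4

The proof treats $D_n$ as a parametric log-likelihood, following Mykland (1995). For regular parametric models, analogous degree bounds and parity arguments appear in Bickel and Ghosh (1990) and Barndorff-Nielsen and Hall (1988).

We use two standard results for i.i.d. vectors in $\mathbb R^M$ with nonsingular covariance matrix.

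**(F1)** Suppose that moments of order $q\ge3$ are finite and that some convolution power of the law is absolutely continuous. Then the standardized sum is within $o(n^{-(q-2)/2})$, in total variation, of its Edgeworth approximation. That approximation depends only on moments of order at most $q$ (Bhattacharya and Ranga Rao, 1976, Theorem 19.5).

**(F2)** Suppose that the vectors are bounded, and that the characteristic functions of all small exponential tilts decay uniformly at a polynomial rate. Let $I$ be the Legendre transform of the cumulant generating function. For large $n$, the sample mean has density
$$
n^{M/2}e^{-nI(s)}\Big\{\sum_{l=0}^Rn^{-l}a_l(s)+O(n^{-R-1})\Big\},
$$
uniformly near the population mean, with smooth $a_l$ and $a_0>0$ (Barndorff-Nielsen and Cox, 1979; Jensen, 1995, Chapter 2).

*Step 1: Reduction to finitely many moments.* Choose $N\ge3R+6$, at least as large as the order of the moments in $\hat b$. Let $\psi(x)\in\mathbb R^M$ list the monomials of degrees $1,\dots,N$, beginning with $x$ itself. Put $s=n^{-1}\sum_i\psi(X_i)$ and $s_0=\mathbb Es$. By the inequalities of Rosenthal and Markov, outside a negligible event,
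$$
\|s-s_0\|\le n^{-2/5},\qquad \max_i\|X_i\|\le n^{1/4},\qquad n^{-1}\sum_i\|X_i\|^{N+1}\le C. \tag{11}
$$

There is a distribution $F'$ with a smooth, compactly supported density and the same moments as $F$ up to order $N(R+3)$. Indeed, the moment vector of $F$ is interior to the convex hull of the moment vectors of point masses. Otherwise some nonzero nonnegative polynomial would have zero expectation, which is impossible under a density. The vector is therefore interior to the hull of finitely many such vectors. This remains true when the point masses are replaced by sufficiently narrow smooth bumps.

Let $\Lambda$ be the cumulant generating function of $\psi(X)$ under $F'$. Define $t(\lambda)\in\mathbb R^M$ so that $t(\lambda)^\top\psi(x)$ is the Taylor polynomial of degree $N$ of $\log(1+\lambda^\top x)$. Put
$$
f(\lambda,s)=t(\lambda)^\top s-\Lambda\{t(\lambda)\}.
$$
Since $F'$ has mean zero and compact support, the analytic function $\Lambda\{t(\lambda)\}$ is $O(\|\lambda\|^{N+1})$. Under (11), for $\|\lambda\|=O(n^{-2/5})$, the functions $n^{-1}D_n$ and $f(\cdot,s)$ therefore differ by $O(\|\lambda\|^{N+1})$, and their gradients by $O(\|\lambda\|^N)$.

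We have $\nabla_\lambda f(0,s)=\bar X$ and $\nabla^2_\lambda f(0,s_0)=-\Sigma$. For $s$ near $s_0$, the implicit function theorem gives smooth local maximizers $\hat\lambda(s)$ over $\mathbb R^p$ and $\lambda(s)$ over $L^\perp$, both zero at $s_0$. Define
$$
h(s)=\nabla_\lambda f\{\lambda(s),s\}\in L,\qquad V(s)=2f\{\hat\lambda(s),s\}-2f\{\lambda(s),s\}\ge0.
$$

Near zero, $f(\cdot,s)$ is uniformly strongly concave. Under (11), the gradient of $D_n$ thus points inward on spheres of radius $C'n^{-2N/5}$ about the two maximizers, within $\mathbb R^p$ and $L^\perp$ respectively. The concave function $D_n$ attains its two maxima inside these spheres. In particular, $\nabla D_n$ has a zero, so $\ell_n(0)<\infty$. By (1), $h_L$ and $\lambda_L$ are $O(n^{-2/5})$, and
$$
\|h_L-h(s)\|+\|\lambda_L-\lambda(s)\|=O(n^{-R-2}),\qquad |Q_n(L)-nV(s)|=O(n^{-R-1}). \tag{12}
$$
We first prove (5) with $\{h(s),\lambda(s),nV(s)\}$ in place of $\{h_L,\lambda_L,Q_n(L)\}$.

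*Step 2: The law of $s$.* No nonzero linear combination of the entries of $\psi$ is constant. The polynomial map $(x_1,\dots,x_M)\mapsto\sum_i\psi(x_i)$ therefore has rank $M$ somewhere, and hence almost everywhere. The $M$-fold convolution is thus absolutely continuous under both $F$ and $F'$. By (F1) with $q=R+3$, the two laws of $s$ differ by $o(n^{-(R+1)/2})$ in total variation.

We may therefore work under $F'$. The tilted characteristic functions are then oscillatory integrals, with polynomial phases of degree at most $N$ and smooth, compactly supported amplitudes. The van der Corput estimate bounds them at frequency $\zeta$ by $C\|\zeta\|^{-1/N}$, uniformly over small tilts (Stein, 1993, Chapter VIII, Section 2.2). Thus (F2) applies. Inserting a smooth cutoff equal to one near $s_0$ changes probabilities by an exponentially small amount.

*Step 3: Separating the rate function.* By the definition of the Legendre transform, $I(s)\ge f(\theta,s)$ for every $\theta$. Equality holds at $s=e(\theta):=\nabla\Lambda\{t(\theta)\}$, where consequently $\hat\lambda=\theta$ for small $\theta$. Put
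$$
U(s)=2I(s)-V(s)=2\big[I(s)-f\{\hat\lambda(s),s\}\big]+2f\{\lambda(s),s\}.
$$
Both terms on the right are nonnegative, the second because $f(0,s)=0$.

Differentiating the definition of $h$ at $s_0$ gives $\mathrm d\bar X=\mathrm dh+\Sigma\,\mathrm d\lambda$. Along $e$, we have $\mathrm d\bar X=\Sigma\,\mathrm d\theta$ at $\theta=0$. Since $\mathbb R^p=L\oplus\Sigma L^\perp$, the map $\theta\mapsto(h,\lambda)\{e(\theta)\}$ has a smooth local inverse $\theta(h,\lambda)$.

Let $y$ consist of the last $M-p$ coordinates of $s-e[\theta\{h(s),\lambda(s)\}]$. Then $(h,\lambda,y)$ is a smooth coordinate system near $s_0$, in which the image of $e$ is $\{y=0\}$. Write $z=(\lambda,y)$.

If $z=0$, both terms of $U$ vanish. If $h=0$, then $\lambda(s)$ is an unconstrained stationary point, so $V=0$. Because $U$ and $V$ are nonnegative, the Hessian of $V$ at the origin has only an $h$-block, and that of $U$ has only a $z$-block. Their sum is the positive-definite Hessian of $2I$. Both blocks are therefore positive definite.

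*Step 4: Integration.* Put $\delta=1/n$ and $V_\delta=V/\{1+\delta\hat b(s)\}$. The inequality in (5) becomes $nV_\delta\le x$, and
$$
e^{-nI}=e^{-nV_\delta/2}\,e^{-nU/2}\,e^{-\hat bV_\delta/2}.
$$
The last factor is smooth in $(s,\delta)$ near $(s_0,0)$, as is $\sum_l\delta^la_l(s)$.

Suppose that $j\ge1$. Write $h=\eta\omega$, with $\omega$ in the unit sphere $\mathbb S$ of $L$, and allow $\eta$ to have either sign. By Step 3, $V_\delta=\eta^2\Gamma(\eta,\omega,z,\delta)$. Here $\Gamma$ is smooth, positive, and unchanged by $(\eta,\omega)\mapsto(-\eta,-\omega)$.

Replace $\eta$ by $\rho=\eta\sqrt\Gamma$. Up to $O(n^{-R-1})$, the required probability under $F'$ is
$$
n^{M/2}\int_{A\cap\mathbb S}\int_0^{\sqrt{x/n}}\rho^{j-1}e^{-n\rho^2/2}
\int_{B\times\mathbb R^{M-p}}e^{-nU/2}\,a\ \mathrm dz\,\mathrm d\rho\,\mathrm d\omega.
$$
For $j=1$, $\mathrm d\omega$ is counting measure. The amplitude $a$ collects the smooth factors above, the cutoff, the Jacobian of the coordinates and $(\eta/\rho)^{j-1}\partial\eta/\partial\rho$. Both $U$ and $a$ are smooth in $(\rho,\omega,z,\delta)$, and both are unchanged by $(\rho,\omega)\mapsto(-\rho,-\omega)$.

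For each $(\rho,\omega,\delta)$, the function $U$ vanishes at $z=0$, and $U\ge c\|z\|^2$ on the support of $a$. The domain of $z$ is a cone. Substituting $z=\zeta/\sqrt n$ and applying Taylor's theorem shows that the inner integral is, uniformly,
$$
n^{-(M-j)/2}\Big\{\sum_{l=0}^Rn^{-l/2}\alpha_l(\rho,\omega,\delta)+O(n^{-(R+1)/2})\Big\}.
$$
Each $\alpha_l$ is smooth. It is the integral over the cone of a centered Gaussian kernel times a polynomial in $\zeta$ of parity $(-1)^l$. Replacing $B$ by $-B$ therefore multiplies it by $(-1)^l$.

Expand $\alpha_l$ in $(\rho,\delta)$. The coefficient of $\rho^i\delta^\nu$ has parity $(-1)^i$ in $\omega$, so replacing $A$ by $-A$ multiplies its integral by $(-1)^i$. Moreover,
$$
n^{j/2}\int_0^{\sqrt{x/n}}\rho^{j+i-1}e^{-n\rho^2/2}\,\mathrm d\rho=C_{j+i}\,n^{-i/2}G_{j+i}(x),\qquad C_{j+i}>0.
$$
This term contributes to order $r=l+i+2\nu\ge i$. The same identity bounds the Taylor remainders uniformly in $x$. This proves the form (5) and the relations (6). Also $c_{0,0}>0$, because $\alpha_0(0,\omega,0)>0$. If $j=0$, then $V=0$, only the inner integral is present, and the same conclusions hold with $i=0$.

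*Step 5: Return to empirical likelihood.* By (12), under (11) the original and approximating events can differ in only two ways.

First, a coordinate of $h(s)$ or $\lambda(s)$ whose sign is prescribed may be $O(n^{-R-2})$. Under $F'$, the density of $(h,z)$ near zero is at most $Cn^{M/2}\exp\{-cn(\|h\|^2+\|z\|^2)\}$. This event therefore has probability $O(n^{-R-3/2})$.

Second, when $j\ge1$, the variable $nV_\delta$ may be within $O(n^{-R-1})$ of $x$. Each $G_{j+i}$ is Hölder continuous with exponent $1/2$. Step 4 with $A=L$ and $B=L^\perp$ bounds this probability by $O(n^{-(R+1)/2})$, uniformly in $x$. When $j=0$, both statistics are zero.

Step 2 transfers these bounds to $F$. ∎

### A.2 Proof of Proposition 2.7

Replace the data by $Y_i=\Sigma^{-1/2}X_i$ and the cone by $K'=\Sigma^{-1/2}K$. On the selected face, $\lambda_L$ lies in the polar cone $K'^\circ$, while $\nabla D_n(\lambda_L)=nh_L$ lies in $K'$ and is orthogonal to $\lambda_L$. Hence $\lambda_L$ maximizes $D_n$ over $K'^\circ$, and
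$$
Q_n(K)=2\max_{\mathbb R^p}D_n-2\max_{K'^\circ}D_n.
$$

Put $\Delta=\sqrt n\,\bar Y$ and $\Omega=\sqrt n(n^{-1}\sum_iY_iY_i^\top-I_p)$. Under (11), both maximizers have the form $l/\sqrt n$ with $\|l\|\le Cn^{1/10}$. In this range,
$$
2D_n(l/\sqrt n)=2l^\top\Delta-\|l\|^2+n^{-1/2}\{\tfrac23\kappa(l,l,l)-l^\top\Omega l\}+O(n^{-3/5}).
$$
Write $\Delta=u_n+v_n$, where $u_n$ is the projection of $\Delta$ onto $K'$. The quadratic part is maximized at $\Delta$ over $\mathbb R^p$, and at $v_n$ over $K'^\circ$. The next term has gradient $O(n^{-3/10})$. By strong concavity of the quadratic part, evaluating at these points changes each maximum by $O(n^{-3/5})$. Thus
$$
Q_n(K)=\|u_n\|^2+n^{-1/2}R_n+O(n^{-3/5}),
$$
where
$$
R_n=\tfrac23\kappa(\Delta,\Delta,\Delta)-\Delta^\top\Omega\Delta-\tfrac23\kappa(v_n,v_n,v_n)+v_n^\top\Omega v_n.
$$

The pair $(\Delta,\Omega)$ has a Gaussian limit, in which the conditional mean of $\Omega$ given $\Delta=\xi$ is $\kappa(\xi,\cdot,\cdot)$. The limit of $R_n$ therefore has conditional mean $-\tfrac13\kappa(u,u,u)-\kappa(u,u,v)$.

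Fix $t>0$ and expand $\mathbb E\exp\{-tQ_n(K)/2\}$. Apply (F1) with $q=3$ to the leading term. Apply the central limit theorem to the term containing $R_n$, which is legitimate because $\sup_n\mathbb ER_n^2<\infty$. The coefficient of $n^{-1/2}$ is
$$
\mathbb E\Big[e^{-t\|u\|^2/2}\Big\{\tfrac16\kappa(\xi,\xi,\xi)-\tfrac12\tau^\top\xi+\tfrac t6\kappa(u,u,u)+\tfrac t2\kappa(u,u,v)\Big\}\Big].
$$

On a face of dimension $j$, the pair $(u,v)$ ranges over a product of two orthogonal cones. Insert $\xi=u+v$ and rescale $u$ by $(1+t)^{-1/2}$. The coefficient becomes
$$
\sum_j\Big[(1+t)^{-(j+1)/2}\,\mathbb E\{q(u,v);J_\infty=j\}+(1+t)^{-j/2}\,\mathbb E\{q(v,u);J_\infty=j\}\Big].
$$
By Theorem 2.6, it also equals $\sum_jw_{1,j}(1+t)^{-j/2}$. Comparing powers of $(1+t)^{-1/2}$ gives (8). ∎
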